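# On the ambiguities of O(2) synchronization in Cryo-EM: a Lorentz symmetry and a sharp connectivity threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Synchronization methods in cryo-EM estimate the poses of projection images from the planar rotations and reflections that align pairs of them. Cesa, Behboodi, Cohen and Welling argued that these O(2) relative poses leave only a global O(3) ambiguity. We study how far this holds on a finite graph. We assume that the poses are generic, that the relative poses are exact parallel transports, and that no other information is used. Relative poses that are reflections turn out to be invariant under an action of the Lorentz group, which distorts the viewing directions. Our main theorem shows that on a 14-connected graph there is no further ambiguity: after mirroring some images, every solution arises from the true poses by one Lorentz transformation and one in-plane angle, applied with signs. The constant 14 is optimal, since 13-connected graphs on $N$ images can have solution sets of dimension at least $N/52-3$. For all 14-connected graphs we obtain a combinatorial formula for the dimension of the solution set. For those with three disjoint odd cycles we obtain a necessary and sufficient condition for uniqueness.

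## 1 Introduction

Single-particle cryo-EM reconstructs a 3D density from 2D projections whose poses are unknown. Two images taken from nearly the same direction differ roughly by a planar rotation. Two images taken from nearly opposite directions differ roughly by a planar reflection. Vector diffusion maps [2–5] use the rotations to compare viewing directions.

Cesa et al. [1] showed that the reflections make a qualitative difference. Rotations alone leave a common in-plane angle undetermined. With both kinds of alignment, the top eigenvectors of a connection Laplacian on the projective plane yield the poses, up to the orientation and chirality of the molecule.

They support the sufficiency of O(2) relative poses in two ways. The first, which they call informal, is that only the identity and the half-turn about the viewing axis commute with O(2). The second is a proof in the limit where the graph connection Laplacian converges to that of the projective plane. Neither says which finite sets of relative poses determine the poses.

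**Contributions and Outline** We address this question for generic poses and exact data. In Sec. 2 we exhibit a Lorentz ambiguity that the commutation argument does not detect. In Sec. 3 we classify the solutions on every 14-connected graph, compute the dimension of the solution set, and show that 14 cannot be lowered. We also show that $3N-3$ relative poses are necessary, and that they suffice under a mild condition on the viewing directions. Sec. 4 discusses earlier work. Sec. 5 finds the exact ambiguities of three natural neighbor graphs. All proofs are in the appendix.

### 1.1 The mathematics of relative poses

A pose is a matrix $g=(\boldsymbol x,\boldsymbol y,\boldsymbol z)\in\mathrm{SO}(3)$, with viewing direction $\boldsymbol z$ and camera frame $X=(\boldsymbol x,\boldsymbol y)$. The image of a density $\Psi$ is $o=\Pi(g^{-1}.\Psi)$, where $\Pi$ integrates along the third axis. If $\boldsymbol z_u\cdot\boldsymbol z_v\ne0$, the *relative pose* of $g_u$ and $g_v$ is

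$$h(g_u,g_v)=\arg\min_{h\in \mathrm O(2)}\|X_v-X_uh^T\|_F .\tag{1}$$

This is the polar factor of $X_v^TX_u$, and it represents the parallel transport on the projective plane used in [1]. It is a rotation if $\boldsymbol z_u\cdot\boldsymbol z_v>0$ and a reflection otherwise.

There are densities for which Eq. 1 is exactly the optimal alignment of the images. Take smooth, compactly supported radial functions $\rho_1,\rho_2,\rho_3$ such that the $\partial_1\Pi\rho_a$ are orthonormal, and let $\Psi=\sum_a\partial_a\rho_a$. Then $o=\sum_{a,k}X_{ak}\,\partial_k\Pi\rho_a$, so $\|o_v-h.o_u\|_2=\|X_v-X_uh^T\|_F$.

Let $\mathcal G=(V,E)$ be a simple graph on $N$ vertices with true poses $g=(g_v)$. Each edge is a *rotation edge* or a *reflection edge* according to its relative pose. A *solution* is any $\widehat g\in\mathrm{SO}(3)^V$ such that $h(\widehat g_u,\widehat g_v)$ is defined and equals $h(g_u,g_v)$ on every edge.

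The true poses are *generic* if the $3N$ ratios of their quaternion coordinates are algebraically independent over $\mathbb Q$. This holds almost surely under any joint density. Solutions are not assumed generic. Connectivity means vertex connectivity, and disjoint means vertex-disjoint.

## 2 On the ambiguities of the synchronization problem

Let $R_z\cong\mathrm{SO}(2)$ be the group of rotations about the $Z$ axis, and let $r_z$ be its half-turn.

**Global O(3) ambiguity** For $R\in\mathrm{SO}(3)$ and $c\in\{0,1\}$, the poses $Rg_vr_z^c$ form a solution. We call $g$ *identifiable* if there are no others.

**Switching** Let $f$ be the half-turn about the $X$ axis. Replacing $g_v$ by $g_vf$ mirrors the image $o_v$ and exchanges the types of the edges at $v$. As for signed graphs [6], we call this *switching* $v$. Switching the same vertices in $g$ and $\widehat g$ takes solutions to solutions. A *switching of $\mathcal G$* is the graph with the edge types that result from switching some set of vertices.

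### 2.1 Rotation edges: the SO(2) ambiguity

The map $g_v\mapsto g_vr$, with $r\in R_z$, preserves the relative pose on every rotation edge [1]. The poses are therefore not identifiable if some switching has no reflection edge.

### 2.2 Reflection edges: the Lorentz ambiguity

Under $\mathrm{SO}(3)=\mathrm{SU}(2)/\{\pm I\}$, a pose is determined by the first column of its $2\times2$ matrix, a unit vector $\pm\psi\in\mathbb C^2$. Hence $A\in\mathrm{SL}(2,\mathbb C)$ acts on poses by

$$L_A:\ \pm\psi\mapsto\pm A\psi/\|A\psi\| .$$

On viewing directions this is the Möbius action of the Lorentz group, known as relativistic aberration [7]. With $\boldsymbol\sigma$ the vector of Pauli matrices, write

$$A^*A=\frac{I+\boldsymbol\xi\cdot\boldsymbol\sigma}{\sqrt{1-|\boldsymbol\xi|^2}},\qquad \boldsymbol\xi\in\mathbb R^3,\ |\boldsymbol\xi|<1 .$$

Then $L_A$ is a global rotation exactly when $\boldsymbol\xi=0$.

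**Proposition 2.1.** *If $uv$ is a reflection edge for both $g$ and $L_Ag$, then $h(L_Ag_u,L_Ag_v)=h(g_u,g_v)$.*

*If $|\boldsymbol\xi|<1/\sqrt2$, there is $\varepsilon>0$ such that $L_Ag$ is a solution whenever every edge satisfies $\angle(\boldsymbol z_u,-\boldsymbol z_v)\le\varepsilon$. The map $L_A$ takes two opposite directions orthogonal to $\boldsymbol\xi$ to directions at angle $\pi-2\arcsin|\boldsymbol\xi|$.*

The proof is in Apx. A. Angles between viewing directions can thus change by almost $90^\circ$ while every measurement stays the same. Yet two generic reflections already generate a dense subgroup of O(2), so the commutation argument predicts no such ambiguity.

Table 1: Summary of the ambiguities.

| transformation | relative poses preserved | parameters |
|---|---|---|
| $g_v\mapsto Rg_vr_z^c$ | all | 3 |
| $g_v\mapsto g_vr$ | rotations | 1 |
| $g_v\mapsto L_Ag_v$ | reflections that remain reflections | 6, including the 3 of $R$ |

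## 3 Synchronization on highly connected graphs

### 3.1 Classification of the solutions

Our main result is that Table 1 is complete once the graph is 14-connected.

**Theorem 3.1.** *Let $\mathcal G$ be 14-connected and $g$ generic. For every solution $\widehat g$, one can switch a set of vertices in both $g$ and $\widehat g$ so that*

$$\widehat g_v=(L_Ag_v)\,r^{\delta_v}\qquad\text{for all }v\in V,\tag{2}$$

*for some $A\in\mathrm{SL}(2,\mathbb C)$, $r\in R_z$ and signs $\delta_v\in\{\pm1\}$.*

The proof is in Apx. B and C. It reveals the pairs $(g_v,\widehat g_v)$ in a random order and counts the algebraically independent parameters that each one adds. If Eq. 2 failed, the total would be smaller than the number of parameters in the revealed true poses and a global rotation.

### 3.2 When relative poses are sufficient

Besides the global rotation, Eq. 2 has four parameters. One reflection edge can fix $r$, and three rotation edges can fix $\boldsymbol\xi$. Three rotation edges through one vertex $v$ cannot, because they all allow $\boldsymbol\xi\parallel\boldsymbol z_v$.

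For two switchings $\mathcal G',\mathcal G''$ of $\mathcal G$, let $\kappa(\mathcal G',\mathcal G'')$ be the largest value of $|E'|+|E''|$, where $E'\cap E''=\emptyset$ and:

- $E'$ consists of at most one reflection edge of $\mathcal G'$;
- $E''$ consists of at most three rotation edges of $\mathcal G''$, and is not a set of three edges with a common vertex.

Let $\kappa(\mathcal G)\in\{0,\dots,4\}$ be the minimum over all pairs of switchings.

**Theorem 3.2.** *Let $\mathcal G$ be 14-connected and $g$ generic.*

1. *The solution set has dimension $7-\kappa(\mathcal G)$. It is finite up to the global O(3) ambiguity if and only if $\kappa(\mathcal G)=4$.*
2. *Suppose that $\mathcal G$ has three disjoint odd cycles, or that every switching has five disjoint rotation edges. Then $g$ is identifiable if and only if $\kappa(\mathcal G)=4$.*

The proof is in Apx. D.

### 3.3 Lower bounds

Both theorems fail at connectivity 13, even for graphs with only short edges.

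**Theorem 3.3.** *For every even $n\ge22$ there are a 13-connected graph $\mathcal G$ on $N=26n$ vertices and generic poses with the following properties. Adjacent viewing axes make an angle of at most $9\pi/n$, the graph has three disjoint triangles, and $\kappa(\mathcal G)=4$. Nevertheless, the solution set has dimension at least $N/52-3>7$.*

If the edges may be chosen freely, much sparser graphs suffice.

**Proposition 3.4.** *Let $g$ be generic. Identifiability requires at least $3N-3$ edges. Exactly $3N-3$ suitably chosen edges suffice if there are six viewing directions such that $\boldsymbol z_4,\boldsymbol z_5,\boldsymbol z_6$ are pairwise acute and the other twelve pairs are obtuse.*

Such a sextuple consists of three equally spaced directions just below the equator and three near the north pole. Independent poses with a common positive density contain one with probability tending to 1. The proofs are in Apx. E.

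### 3.4 Limitations

Our results concern exact identifiability and give no bounds under noise. For a general molecule, image alignments only approximate Eq. 1.

A solution is constrained by the relative poses alone. The method of [1] also treats neighboring viewing axes as close. Imposing this keeps our uniqueness statements valid, but it excludes the large distortions of Proposition 2.1. Small ones survive any strict upper bounds on edge lengths. Our examples therefore do not contradict the limit theorem of [1].

Finally, if $\kappa(\mathcal G)=4$ and neither hypothesis of Theorem 3.2(2) holds, we prove finiteness but not uniqueness.

## 4 Related Works

Parallel transport was introduced as a model of image alignment in [2, 3] and developed in [4, 5, 1]. These works analyze the spectra of transport operators, rather than the solution set on a given graph.

The closest results are in rigidity theory. Lovász and Yemini [8] proved that 6-connected graphs are rigid in the plane, and Theorem 3.3 adapts their lower-bound construction. Villányi [9] proved that $d(d+1)$-connected graphs are globally rigid in $\mathbb R^d$. The random ordering of the vertices is his idea, and our count for free vertices in Apx. C follows his; see also [11]. For low-rank matrix completion, Garamvölgyi et al. [10] show that connectivity $O(d^3)$ suffices and that $d^2$ does not. Transcendence degree was used to study equivalent frameworks in [12], and the constant-rank argument in Apx. D is that of [13].

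These theorems do not cover our problem. In terms of angular velocities $\boldsymbol\omega_v$, its linearization is $(\boldsymbol z_u\pm\boldsymbol z_v)\cdot(\boldsymbol\omega_u-\boldsymbol\omega_v)=0$, with the minus sign on reflection edges. Reflection edges thus behave like bars in $\mathbb R^3$, but their joints lie on a sphere, where even complete bipartite graphs are infinitesimally flexible [14]. With two edge types, the symmetry group also depends on the graph.

Two algebraic ingredients have classical counterparts. The invariance in Proposition 2.1 is a spinor form of the Möbius invariance of arguments of cross-ratios, which underlies circle patterns [15]. The quadric in Lemma B.3 is the multiview constraint of four projections $\mathbb P^3\to\mathbb P^1$. It has a known twofold ambiguity [16], which is why we use five neighbors.

## 5 Neighbor graphs of random poses

Let $\mathcal G^+$ join $u$ and $v$ when $\angle(\boldsymbol z_u,\boldsymbol z_v)\le\varepsilon$. Let $\mathcal G^-$ join them when $\angle(\boldsymbol z_u,-\boldsymbol z_v)\le\varepsilon$. These model the searches for rotated and for mirrored neighbors in [1].

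**Corollary 5.1.** *Let the poses be independent, with a fixed density that is bounded away from zero. Let $\varepsilon=\varepsilon_N\le1$ satisfy $N\varepsilon^2/\log N\to\infty$. With probability tending to 1, the solutions are exactly:*

- *on $\mathcal G^+$, the poses $Rg_vr$ with $R\in\mathrm{SO}(3)$ and $r\in R_z$;*
- *on $\mathcal G^-$, the poses $(L_Ag_v)r_z^c$, for those $A$ under which all edges remain reflections;*
- *on $\mathcal G^+\cup\mathcal G^-$, the poses $Rg_vr_z^c$.*

The proof is in Apx. F.

## 6 Conclusions and Discussion

Rotations and reflections play complementary roles in cryo-EM synchronization. Reflections remove the SO(2) ambiguity of rotations, and rotations remove the Lorentz ambiguity of reflections. For exact data and generic poses, these ambiguities account for every solution on a 14-connected graph. The threshold is optimal, and it equals twice the dimension of the group they generate. A quantitative version under noise remains open.

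## References

[1] G. Cesa, A. Behboodi, T. Cohen, M. Welling. On the symmetries of the synchronization problem in Cryo-EM: Multi-frequency vector diffusion maps on the projective plane. *NeurIPS*, 2022.

[2] A. Singer, Z. Zhao, Y. Shkolnisky, R. Hadani. Viewing angle classification of cryo-electron microscopy images using eigenvectors. *SIAM J. Imaging Sci.* 4, 2011.

[3] R. Hadani, A. Singer. Representation theoretic patterns in three-dimensional cryo-electron microscopy II: the class averaging problem. *Found. Comput. Math.* 11, 2011.

[4] A. Singer, H.-T. Wu. Vector diffusion maps and the connection Laplacian. *Comm. Pure Appl. Math.* 65, 2012.

[5] Y. Fan, T. Gao, Z. Zhao. Representation theoretic patterns in multi-frequency class averaging for three-dimensional cryo-electron microscopy. arXiv:1906.01082.

[6] T. Zaslavsky. Signed graphs. *Discrete Appl. Math.* 4, 1982.

[7] R. Penrose, W. Rindler. *Spinors and Space-Time*, Vol. 1. Cambridge University Press, 1984.

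[8] L. Lovász, Y. Yemini. On generic rigidity in the plane. *SIAM J. Algebraic Discrete Methods* 3, 1982.

[9] S. Villányi. Every $d(d+1)$-connected graph is globally rigid in $\mathbb R^d$. arXiv:2312.02028.

[10] D. Garamvölgyi, B. Jackson, T. Jordán, S. Villányi. Sufficient conditions for the bipartite rigidity, symmetric completability and hyperconnectivity of graphs. arXiv:2511.00298.

[11] B. Jackson, T. Jordán, S. Villányi. Rank contributions of vertices in rigidity matroids of clique covered graphs. arXiv:2607.26266.

[12] B. Jackson, T. Jordán, Z. Szabadka. Globally linked pairs of vertices in equivalent realizations of graphs. *Discrete Comput. Geom.* 35, 2006.

[13] L. Asimow, B. Roth. The rigidity of graphs. *Trans. Amer. Math. Soc.* 245, 1978.

[14] E. Bolker, B. Roth. When is a bipartite graph a rigid framework? *Pacific J. Math.* 90, 1980.

[15] W. Y. Lam, U. Pinkall. Holomorphic vector fields and quadratic differentials on planar triangular meshes. arXiv:1506.08099.

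[16] R. Hartley, F. Schaffalitzky. Reconstruction from projections using Grassmann tensors. *Int. J. Comput. Vis.* 83, 2009.

[17] C. Godsil, G. Royle. *Algebraic Graph Theory*. Springer, 2001.

# APPENDIX

## A Overview of spinor coordinates

**Real poses** For $x,y\in\mathbb C^2$ write $[x,y]=\det(x,y)$ and $Jx=(-\bar x_2,\bar x_1)^T$. A pose is a matrix $p=\pm(\psi,J\psi)$, with $\psi\psi^*=\frac12(I+\boldsymbol z\cdot\boldsymbol\sigma)$. Elements of $R_z$ are diagonal matrices. Right multiplication by $f$ exchanges the two columns, up to a scalar. For $A\in\mathrm{SL}(2,\mathbb C)$ we have $JA=(A^*)^{-1}J$.

Let $g_u^{-1}g_v$ have $ZYZ$ Euler angles $(\phi,\theta,\chi)$, so that $\cos\theta=\boldsymbol z_u\cdot\boldsymbol z_v$. The first column of $p_u^{-1}p_v$ gives

$$\psi_u^*\psi_v=\pm e^{-i(\phi+\chi)/2}\cos\tfrac\theta2,\qquad[\psi_u,\psi_v]=\pm e^{i(\phi-\chi)/2}\sin\tfrac\theta2 .\tag{3}$$

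Also $X_u^TX_v=R_\phi\,\mathrm{diag}(\cos\theta,1)\,R_\chi$, where $R_\phi$ is the planar rotation by $\phi$. So the relative pose records the type of the edge, together with $\phi+\chi$ on a rotation edge and $\phi-\chi$ on a reflection edge.

**Proof of Proposition 2.1** We have $[A\psi_u,A\psi_v]=[\psi_u,\psi_v]$, and normalization multiplies this by a positive number. By Eq. 3, $\phi-\chi$ is unchanged. Taking absolute values instead, the new directions satisfy

$$1-\boldsymbol z_u'\cdot\boldsymbol z_v'=\frac{(1-|\boldsymbol\xi|^2)(1-\boldsymbol z_u\cdot\boldsymbol z_v)}{(1+\boldsymbol\xi\cdot\boldsymbol z_u)(1+\boldsymbol\xi\cdot\boldsymbol z_v)} .$$

If $\angle(\boldsymbol z_u,-\boldsymbol z_v)\le\varepsilon$, the right side is at least $(1-|\boldsymbol\xi|^2)(1+\cos\varepsilon)/(1+\varepsilon/2)^2$. This exceeds 1 for small $\varepsilon$ when $|\boldsymbol\xi|^2<1/2$. For $\boldsymbol z_v=-\boldsymbol z_u\perp\boldsymbol\xi$ the right side equals $2(1-|\boldsymbol\xi|^2)$, which gives the stated angle. ∎

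**Complex poses** Let $\mathbb X\subset\mathbb P^3$ be the set of pairs $p=(\alpha,\beta)$ of nonzero vectors in $\mathbb C^2$, up to a common scalar. Define

$$p^\flat=(\beta,\alpha),\qquad\mu(p,p')=\frac{[\alpha,\alpha']}{[\beta,\beta']} .$$

For $p\in\mathbb X^V$, the *measurement* on $uv$ is $\mu(p_u,p_v)$ for a reflection edge and $\mu(p_u,p_v^\flat)$ for a rotation edge. For real poses these equal $e^{i(\phi-\chi)}$ and $-e^{i(\phi+\chi)}$.

Two configurations in $\mathbb X^V$ are *equivalent* if all brackets in their measurements are nonzero and the measurements agree. Every solution is equivalent to the true poses. Since $\mu$ is symmetric and $\mu(p^\flat,p'^\flat)=1/\mu(p,p')$, equivalence is independent of edge orientations and is preserved by switching.

A configuration is *generic* if its field of affine coordinates has transcendence degree $3N$ over $\mathbb Q$. For real poses this agrees with Sec. 1.1.

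**The symmetry group** Let $\mathbb G$ be the group of pairs $\gamma=(M,M')$ of invertible $2\times2$ matrices, up to a common scalar. It has dimension 7 and acts faithfully on $\mathbb X$ by $\gamma p=(M\alpha,M'\beta)$. It has two commuting involutive automorphisms,

$$\gamma^\flat=(M',M),\qquad\gamma^\dagger=(M/\det M,\ M'/\det M').$$

They satisfy

$$(\gamma p)^\flat=\gamma^\flat p^\flat,\qquad\mu(\gamma p,\gamma p')=\frac{\det M}{\det M'}\,\mu(p,p'),\qquad\mu(\gamma p,\gamma^\dagger p')=\mu(p,p').\tag{4}$$

We call $\gamma,\gamma^\dagger,\gamma^\flat,\gamma^{\dagger\flat}$ the *variants* of $\gamma$. Every $\gamma$ can be written as $(\tau A,B)$ with $A,B\in\mathrm{SL}(2,\mathbb C)$, and then $\gamma^\dagger=(\tau^{-1}A,B)$.

## B Algebraic properties of generic configurations

Throughout, $p\in\mathbb X^V$ is generic and $q\in\mathbb X^V$. We write $p_v=(\alpha_v,\beta_v)$ and $q_v=(\alpha_v',\beta_v')$.

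**Lemma B.1.** *Let $v,1,2,3$ be distinct vertices and $m_a=\mu(p_v,p_a)$. The linear equations $[\alpha,\alpha_a]=m_a[\beta,\beta_a]$, for $a=1,2,3$, are independent. Hence $p_v$ is their only solution in $\mathbb P^3$.*

*Proof.* Up to scale there is one relation $\sum k_a\alpha_a=0$, and all $k_a$ are nonzero. Dependence would force $\sum k_am_a\beta_a=0$. This would express $m_1/m_2$ through $p_1,p_2,p_3$ alone. But $m_1/m_2$ is a nonconstant function of the generic point $p_v$. ∎

Call a set $T$ of at least three vertices *coherent* if the ratios $c_{ab}=\mu(q_a,q_b)/\mu(p_a,p_b)$, for $a\ne b$ in $T$, are defined, nonzero and all equal. A set is coherent exactly when all its triples are.

**Lemma B.2.** *$T$ is coherent if and only if some $\gamma\in\mathbb G$ satisfies $q_a=\gamma p_a$ for all $a\in T$. Any three vertices of $T$ determine $\gamma$.*

*Proof.* If $\gamma$ exists, Eq. 4 gives coherence. Three vertices determine $M$ and $M'$ up to separate scalars, and any one of them fixes the relative scale.

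Conversely, let $T$ be coherent and $1,2,3\in T$. Choose $M,M'$ that match the column directions of $p_a$ and $q_a$ for $a=1,2,3$. After applying $(M,M')^{-1}$ to $q$, we have $q_a=(t_a\alpha_a,\beta_a)$ and $c_{ab}=t_at_b$. Coherence gives $t_1=t_2=t_3$, and rescaling $M$ makes these equal to 1. Now $c_{ab}=1$ throughout $T$. Lemma B.1 gives $q_w=p_w$ for every other $w\in T$. ∎

For $S\subset V$, let $K_S\subset\mathbb C$ be the algebraic closure of the field generated by the $p_a$ and $q_a$ with $a\in S$. For $v\notin S$ define

$$\operatorname{cost}(v\mid S)=\operatorname{trdeg}(K_{S\cup\{v\}}/K_S)-3 .$$

The cost is at most 3, and it cannot increase when $S$ grows. If $(p_v,q_v)$ lies on a variety of dimension $3+\ell$ defined over $K_S$, the cost is at most $\ell$.

**Lemma B.3.** *Let $q$ be generic and equivalent to $p$. Let $T\subset S$ consist of $n$ vertices joined to $v$ by reflection edges. Then $\operatorname{cost}(v\mid S)\le\max(3-n,0)$. If $n\ge5$ and $T$ is not coherent, then $\operatorname{cost}(v\mid S)\le-1$.*

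*Proof.* Put $m_a=\mu(p_v,p_a)=\mu(q_v,q_a)$ for $a\in T$. By Lemma B.1 applied to $q$, the point $q_v$ satisfies $\min(n,3)$ independent linear equations over $K_S(p_v)$. This gives the first bound.

Now let $n\ge5$ and suppose the cost is 0. We show that $T$ is coherent. Any three of the $m_a$ determine $p_v$ and $q_v$ rationally over $K_S$. So any four have transcendence degree 3 over $K_S$, and their ideal of relations is a principal prime ideal.

The four corresponding linear equations have the nonzero solution $p_v$, so their determinant vanishes. By Laplace expansion,

$$Q(m)=\sum\pm[\alpha_a,\alpha_b]\,[\beta_c,\beta_d]\,m_cm_d=0 .$$

The sum is over the six ordered splittings of the four vertices into pairs $\{a,b\}$ and $\{c,d\}$.

The form $Q$ has all six cross terms and no squares. Two linear factors would have to use disjoint variables, and then a cross term would be missing. So $Q$ is irreducible and generates the ideal. The form built in the same way from $q$ is therefore a constant multiple of $Q$.

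Let $x_{ab}=[\alpha_a',\alpha_b']/[\alpha_a,\alpha_b]$ and $y_{ab}=[\beta_a',\beta_b']/[\beta_a,\beta_b]$. We have shown that $x_{ab}y_{cd}=x_{ac}y_{bd}$ for all distinct $a,b,c,d\in T$. For any five vertices $1,\dots,5$ of $T$, three applications give

$$\frac{x_{12}}{x_{13}}=\frac{y_{24}}{y_{34}}=\frac{x_{52}}{x_{53}}=\frac{y_{12}}{y_{13}} .$$

Since $c_{ab}=x_{ab}/y_{ab}$, this says $c_{12}=c_{13}$. Hence $T$ is coherent. ∎

**Lemma B.4.** *Let $q_v=(\tau^{\delta_v}A\alpha_v,B\beta_v)$ with $A,B\in\mathrm{SL}(2,\mathbb C)$ and $\delta_v=\pm1$. If $q$ and $p$ have the same measurements on five disjoint rotation edges, then $B=\pm A$.*

*Proof.* With $D=A^{-1}B$, each such edge $uv$ gives

$$\tau^{\delta_u-\delta_v}[\alpha_u,D\beta_v]\,[\beta_u,\alpha_v]=[\alpha_u,\beta_v]\,[D\beta_u,\alpha_v].$$

If $D$ is not scalar, the irreducible form $[\alpha_u,D\beta_v]$ does not divide the right side. The equation is then a nontrivial relation on $(p_u,p_v)$ over $\mathbb Q(D,\tau)$, a field of transcendence degree at most 4. The ten poses would have transcendence degree at most $4+5\cdot5<30$, contradicting genericity. ∎

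## C Proof of Theorem 3.1

We first treat generic complex configurations and then pass to real solutions.

**Proposition C.1.** *Let $\mathcal G$ be 14-connected, with arbitrary edge types. Let $p,q\in\mathbb X^V$ be generic and equivalent. Then there is $\gamma\in\mathbb G$ such that, for every $v$, some variant of $\gamma$ maps $p_v$ to $q_v$.*

### C.1 Clusters

Let $V(\gamma)$ be the set of vertices $v$ at which some variant of $\gamma$ maps $p_v$ to $q_v$. It is unchanged by switching, and by replacing $\gamma$ with a variant. Suppose, for a contradiction, that $V(\gamma)\ne V$ for all $\gamma$.

Elements of the form $(R,R)$ preserve measurements and equal all their variants. We may therefore replace $q$ by $(R,R)q$, with $R$ generic over $K_V$. Each $q_v$ then has transcendence degree 3 over $\mathbb Q(p)$. Consequently, for every nonempty $U\subset V$ and every ordering of $U$,

$$\sum_{v\in U}\operatorname{cost}(v\mid\text{predecessors of }v)=\operatorname{trdeg}(K_U/\mathbb Q)-3|U|\ge3 .\tag{5}$$

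A *cluster* is a set $V(\gamma)$ that contains some vertex together with all its neighbors. It has at least 15 vertices. We call a vertex

- *free* if it lies in no cluster;
- *shared* if it lies in at least two clusters;
- *inner* if it lies in exactly one cluster, and this cluster contains all its neighbors;
- *boundary* if it lies in exactly one cluster and has a neighbor outside it.

Let $U$ be the set of vertices that are not inner. We need three facts.

(a) The neighbors of a free vertex lie in $U$, because the neighbors of an inner vertex lie in a cluster.

(b) If $v$ is a boundary vertex of a cluster $C$ and $u\notin C$ is a neighbor, then $u\in U$. Otherwise $v$ would also lie in the cluster of $u$.

(c) Every cluster $C$ satisfies $|C\cap U|\ge14$. This is clear if $C\subset U$. Otherwise $C\cap U$ separates the inner vertices of $C$ from the nonempty set $V\setminus C$.

In particular $U$ is nonempty.

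For each cluster $C$, fix $\gamma$ with $C=V(\gamma)$. For each $v\in C$, fix an automorphism $\nu_v\in\{\mathrm{id},\dagger,\flat,\dagger\flat\}$ such that $\gamma_v=\nu_v(\gamma)$ maps $p_v$ to $q_v$. Two vertices of $C$ are *alike* if both or neither of their automorphisms involve $\dagger$. Switching does not affect this relation.

For $v\in C$ and $T\subset C\setminus\{v\}$, define $\ell(v\mid T)$ as follows.

| $T$ | $\ell(v\mid T)$ |
|---|---|
| empty | 3 |
| $\{a\}$ | 3 if $a$ and $v$ are alike, otherwise 2 |
| $\{a,b\}$ | 1 if $a$ and $b$ are alike, otherwise 2 |
| at least three vertices | 0 |

In any ordering of at least three vertices of $C$, the successive values of $\ell$ sum to exactly 7.

**Lemma C.2.** *Let $v\in C\setminus S$ and $T=S\cap C$.*

1. *$\operatorname{cost}(v\mid S)\le\ell(v\mid T)$.*
2. *If $S$ contains a neighbor of $v$ outside $C$, then $\operatorname{cost}(v\mid S)\le\ell(v\mid T)-1$.*
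3. *If $v$ lies in a second cluster $C'$, and $S$ contains three vertices of each of $C$ and $C'$, then $\operatorname{cost}(v\mid S)\le-1$.*

*Proof.* (1) We find a closed subset of $\mathbb X\times\mathbb X$ that is defined over $K_S$, has dimension at most $3+\ell(v\mid T)$, and contains the whole graph $\{(x,\gamma_vx):x\in\mathbb X\}$.

If $\ell=3$, take $\mathbb X\times\mathbb X$. If $T=\{a\}$ and $a,v$ are not alike, switch $a$ if necessary so that $\gamma_a=\gamma_v^\dagger$. By Eq. 4, the graph lies in the hypersurface $\mu(x',q_a)=\mu(x,p_a)$, with denominators cleared.

If $|T|\ge2$, let

$$\Gamma=\{\eta\in\mathbb G:\nu_a(\eta)p_a=q_a\text{ for all }a\in T\},$$

and take the closure of $\{(x,\nu_v(\eta)x):x\in\mathbb X,\ \eta\in\Gamma\}$. It suffices to show that $\dim\Gamma=\ell(v\mid T)$.

Switch so that $\nu_a\in\{\mathrm{id},\dagger\}$ on $T$. The set $\Gamma$ is a coset of the group of $\eta=(M,M')$ with $\nu_a(\eta)p_a=p_a$ on $T$. For $|T|\ge3$, both $M$ and $M'$ have three distinct eigendirections, and this group is trivial.

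For $T=\{a,b\}$, the matrix $M$ has eigenvectors $\alpha_a,\alpha_b$, with eigenvalues $\lambda_a,\lambda_b$, say. Likewise $M'$ has eigenvectors $\beta_a,\beta_b$, with eigenvalues $\lambda_a',\lambda_b'$. The condition at $a$ is $\lambda_a=\lambda_a'$ if $\nu_a=\mathrm{id}$, and $\lambda_b=\lambda_b'$ if $\nu_a=\dagger$. The condition at $b$ is symmetric. The four eigenvalues, taken up to scale, thus satisfy two independent conditions if $a,b$ are alike, and one otherwise. The dimension is 1 or 2 accordingly.

(2) Let $Z$ be an irreducible component of this closed set that contains the graph. It is defined over the algebraically closed field $K_S$. Let $u\in S\setminus C$ be a neighbor of $v$, switched so that $uv$ is a reflection edge. The point $(p_v,q_v)\in Z$ satisfies $\mu(x',q_u)=\mu(x,p_u)$.

If this equation held on all of $Z$, then for general $x$ we would have

$$\mu(\gamma_vx,q_u)=\mu(x,p_u)=\mu(\gamma_vx,\gamma_v^\dagger p_u).$$

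The rational function $\mu(\cdot,y)$ determines $y\in\mathbb X$. So $q_u=\gamma_v^\dagger p_u$ and $u\in C$, a contradiction. Hence $(p_v,q_v)$ lies in a proper closed subset of $Z$ defined over $K_S$.

(3) For each of the two clusters, $\Gamma$ is a single point. So the elements $\gamma_v$ and $\gamma_v'$ belonging to $C$ and $C'$ are defined over $K_S$. They differ, because $V(\gamma_v)=C\ne C'=V(\gamma_v')$. Thus $\gamma_vp_v=\gamma_v'p_v$ is a nontrivial condition on $p_v$ over $K_S$. Also $q_v$ is rational over $K_S(p_v)$. ∎

### C.2 A random ordering

Give the vertices of $U$ independent uniform times in $(0,1)$. Independently *promote* each shared vertex with probability $1/15$. List the promoted vertices first and then the others, each group in order of time.

We show that the expected total cost is at most 0, contradicting Eq. 5. By monotonicity, we may ignore any predecessors when bounding a cost.

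**Free vertices** Let $v$ be free, and switch its neighbors so that all edges at $v$ are reflections. The set of its neighbors is not coherent. Otherwise Lemma B.2 would give $q_a=\gamma p_a$ on that set. Eq. 4 and Lemma B.1 would then give $q_v=\gamma^\dagger p_v$, placing $v$ in a cluster.

Choose an incoherent set $W$ of 14 neighbors. By (a), $W\subset U$. Let $\pi_n$ be the fraction of $n$-subsets of $W$ that are incoherent. By Lemma B.2, each coherent triple becomes incoherent when a suitable one of the other 11 vertices is added. Therefore

$$\pi_n\ge\pi_3+(1-\pi_3)\frac{n-3}{11}.$$

Every incoherent 4-set contains an incoherent triple, so $\pi_3\ge\pi_4/4\ge1/44$. It follows that

$$\sum_{n=5}^{14}\pi_n\ge\frac{65+45\pi_3}{11}>6 .$$

The number of vertices of $W$ with an earlier time than $v$ is uniform on $\{0,\dots,14\}$. Given this number, they form a uniform subset. By Lemma B.3, the expected cost of $v$ is at most

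$$\frac1{15}\Big(3+2+1-\sum_{n=5}^{14}\pi_n\Big)<0 .$$

**Shared vertices** Let $v\in C\cap C'$. By (c), choose 13 other vertices in each of $C\cap U$ and $C'\cap U$. The two sets may overlap. Let $n$ and $n'$ count those with an earlier time than $v$. Each is uniform on $\{0,\dots,13\}$.

Put $s(0)=s(1)=4$, $s(2)=3$, and $s(n)=0$ for $n\ge3$. If $v$ is not promoted, then

$$\operatorname{cost}+1\le\tfrac12\big(s(n)+s(n')\big).$$

This follows from Lemma C.2(3) when $n,n'\ge3$, and from Lemma C.2(1) otherwise. The right side has mean $11/14$. A promoted vertex costs at most 3. So the expected cost of $v$ is at most

$$\frac1{15}\cdot3-\frac{14}{15}\cdot\frac3{14}=0 .$$

**Boundary vertices** By (b), each boundary vertex has a neighbor in $U$ outside its cluster. This neighbor has an earlier time with probability $1/2$. By Lemma C.2(2), the expected cost is thus at most the expected value of $\ell$ minus $1/2$.

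Suppose first that the cluster $C$ has no shared vertex. Then $C\cap U$ consists of boundary vertices, and their values of $\ell$ sum to 7. By (c), their total expected cost is at most

$$7-\tfrac12|C\cap U|\le0 .$$

Now suppose that $C$ has a shared vertex $w$, and let $v$ be a boundary vertex of $C$. Choose a set $W$ of 13 other vertices of $C\cap U$, including $w$. Suppose that $k$ of them are not alike to $v$. Within $C$, retain as predecessors only the vertices of $W$ with an earlier time, together with $w$ if it is promoted.

If $w$ is not promoted, the mean of $\ell$ is

$$\frac1{14}\left[3+\Big(3-\frac k{13}\Big)+\Big(1+\frac{k(13-k)}{78}\Big)\right]=\frac12+\frac{k(7-k)}{1092}.$$

If $w$ is promoted, the retained set is $\{w\}$ with probability $1/13$, and has two elements with probability $1/13$. The mean of $\ell$ is then $(4+k/12)/13$ if $w$ and $v$ are alike, and at most $4/13$ otherwise.

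For $k\ge7$, all these means are at most $1/2$. For $k\le6$, the overall mean is at most

$$\frac{14}{15}\Big(\frac12+\frac1{91}\Big)+\frac1{15}\cdot\frac9{26}=\frac12 .$$

So $v$ has expected cost at most 0.

Summing over $U$ contradicts Eq. 5. This proves Proposition C.1. ∎

### C.3 From generic configurations to all real solutions

**Density** Let $p$ be the true poses, and let $F\subset\mathbb X^V$ be the set of configurations equivalent to $p$. The measurement map is defined over $\mathbb Q$. Let $d$ be the dimension of its image. Its value $m$ at the generic point $p$ has transcendence degree $d$.

By the fiber dimension theorem, each irreducible component $Y$ of $F$ has dimension at least $3N-d$. It is defined over the countable field $\overline{\mathbb Q(m)}$. The points $q\in Y$ that are generic in $Y$ over this field are dense in the Euclidean topology. Since $\mathbb Q(q)\supset\mathbb Q(m)$, they satisfy

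$$3N\ge\operatorname{trdeg}\mathbb Q(q)=d+\dim Y\ge3N .$$

Thus $F$ has pure dimension $3N-d$, and generic configurations are dense in it.

**Passing to the limit** Let $q$ be a real solution. It is a limit of generic $q^{(n)}\in F$, to which Proposition C.1 applies. Along a subsequence, the variant used at each vertex is fixed. After switching,

$$q_v^{(n)}=(\tau_n^{\delta_v}A_n\alpha_v,\ B_n\beta_v),\qquad A_n,B_n\in\mathrm{SL}(2,\mathbb C).$$

Suppose that $A_n$ is unbounded. Along a subsequence, $A_n/\|A_n\|$ tends to a matrix of rank one, with image line $\Lambda$. Its kernel contains at most one of the $2N$ columns of $p$. Delete the vertex carrying that column, if there is one.

At all remaining vertices, the first column of $q_v$ spans $\Lambda$. No reflection edge joins two of them, since the brackets in its measurement must be nonzero. The remaining graph has minimum degree at least 13, so it has five disjoint rotation edges. Lemma B.4 gives $B_n=\pm A_n$. The second column of $q_v$ then also spans $\Lambda$, which is impossible for a real pose.

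So $A_n$ is bounded, and by symmetry so is $B_n$. Both columns of $q_v$ are nonzero, so $\tau_n$ stays away from $0$ and $\infty$. Taking limits gives

$$q_v=(\tau^{\delta_v}A\psi_v,\ BJ\psi_v).$$

**Reality** The columns of $q_v$ are orthogonal. Hence $BJ\psi_v$ is parallel to $JA\psi_v=(A^*)^{-1}J\psi_v$ for all $v$. Three vertices force $B=\pm(A^*)^{-1}$, and we absorb the sign into $\tau$. The columns also have equal length, so $|\tau|=1$. Therefore

$$q_v=(\tau^{\delta_v}A\psi_v,\ JA\psi_v),\tag{6}$$

which is Eq. 2 with $r=\pm\,\mathrm{diag}(\tau^{1/2},\tau^{-1/2})$. Note that $\tau^2=1$ exactly when $r\in\{I,r_z\}$. ∎

## D Proof of Theorem 3.2

**The remaining equations** Let $\mathcal G''$ be the switching in which Eq. 6 is written. Let $\mathcal G'$ be obtained from it by switching the vertices with $\delta_v=-1$.

The product $(\psi_u^*A^*A\psi_v)(\psi_v^*\psi_u)$ equals $\operatorname{tr}(A^*A\,\psi_v\psi_v^*\,\psi_u\psi_u^*)$. Expanding in Pauli matrices shows that it is a positive multiple of

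$$\zeta_{uv}=1+\boldsymbol z_u\cdot\boldsymbol z_v+\boldsymbol\xi\cdot(\boldsymbol z_u+\boldsymbol z_v)-i\,\boldsymbol\xi\cdot(\boldsymbol z_u\times\boldsymbol z_v).$$

Hence Eq. 6 preserves the measurements exactly when

$$\begin{aligned}\tau^{\delta_u+\delta_v}&=1&&\text{on reflection edges of }\mathcal G'',\\ \tau^{\delta_u-\delta_v}\,\overline{\zeta_{uv}}/\zeta_{uv}&=1&&\text{on rotation edges of }\mathcal G''.\end{aligned}\tag{7}$$

The exponent of $\tau$ is nonzero precisely on the reflection edges of $\mathcal G'$. If $\delta_u=\delta_v$ or $\tau^2=1$, a rotation edge gives

$$\boldsymbol\xi\cdot(\boldsymbol z_u\times\boldsymbol z_v)=0 .\tag{8}$$

For generic poses, the vectors $\boldsymbol z_u\times\boldsymbol z_v$ of any two edges are independent. Those of three edges are independent exactly when the edges have no common vertex. This is clear for disjoint edges. Otherwise two edges meet at some $v$ and their vectors span $\boldsymbol z_v^\perp$. That plane contains the vector of a third edge only if this edge passes through $v$.

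**The rank of the equations** Differentiate Eq. 7 in $(\boldsymbol\xi,\arg\tau)$ at $0$. Up to nonzero factors, the rows for reflection and rotation edges are respectively

$$(\boldsymbol 0,\ \delta_u+\delta_v)\qquad\text{and}\qquad\big(\boldsymbol z_u\times\boldsymbol z_v,\ \tfrac12(\delta_u-\delta_v)(1+\boldsymbol z_u\cdot\boldsymbol z_v)\big).$$

We claim that this matrix has rank $\kappa(\mathcal G',\mathcal G'')$. A nonzero minor, expanded along the last column if it uses that column, yields admissible sets $E',E''$ of the same total size. So the rank is at most $\kappa(\mathcal G',\mathcal G'')$.

Conversely, take admissible $E',E''$ and a nonzero maximal minor $\Delta$ of the cross products of $E''$. If $E'$ is empty, or consists of a reflection edge of $\mathcal G''$, the rows are clearly independent.

Otherwise let $E'=\{e\}$. Border $\Delta$ with the row of $e$ and the last column, and expand along that column. Each term transforms by a character of the group of sign changes $\boldsymbol z_w\mapsto\pm\boldsymbol z_w$. The terms containing an inner product $\boldsymbol z_u\cdot\boldsymbol z_v$ all have the same character. The term containing the constant 1 from the row of $uv$ has that character times the product of the signs at $u$ and $v$.

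Distinct edges thus give distinct characters, so the term $\pm\Delta$ from $e$ cannot cancel. The bordered minor is a nonzero function, and hence is nonzero at generic poses. This proves the claim.

**Part 1** For any graph, the differential of the measurement map has its maximal rank $d$ at generic $g$. By the constant rank theorem, the solutions near $g$ form a manifold of dimension $3N-d$, which is the dimension of the kernel. The whole solution set consists of real points of $F$, so by Apx. C.3 it also has dimension $3N-d$.

For each pair $\mathcal G',\mathcal G''$, Eq. 6 describes the orbit of $g$ under a 7-dimensional Lie group. The parameters $(\pm A,\tau)$ are determined smoothly by three of the poses, so this orbit is an embedded manifold of dimension 7. Its tangent space meets the kernel in dimension $7-\kappa(\mathcal G',\mathcal G'')$. Hence $3N-d\ge7-\kappa(\mathcal G)$.

Near $g$, the solutions in this orbit lie in a submanifold of dimension $7-\kappa(\mathcal G',\mathcal G'')$. By Theorem 3.1, these finitely many orbits contain all solutions. Hence $3N-d\le7-\kappa(\mathcal G)$.

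Finally, fix one pose to remove the global rotation. What remains is a semialgebraic set of dimension $4-\kappa(\mathcal G)$, which is finite exactly when $\kappa(\mathcal G)=4$.

**Part 2** Necessity follows from Part 1. Let $\kappa(\mathcal G)=4$, and write a solution as in Eq. 6. We first show that $\boldsymbol\xi=0$.

If $\mathcal G''$ has five disjoint rotation edges, Lemma B.4 gives $(A^*)^{-1}=\pm A$, so $A$ is unitary.

Suppose instead that there are three disjoint odd cycles. If $\tau^2=1$, Eq. 8 holds on all rotation edges of $\mathcal G''$. Three of them have no common vertex, so $\boldsymbol\xi=0$. If $\tau^2\ne1$, choose in each cycle an edge with $\delta_u=\delta_v$. By Eq. 7 these are rotation edges. They are disjoint, so Eq. 8 again gives $\boldsymbol\xi=0$.

With $\boldsymbol\xi=0$, any reflection edge of $\mathcal G'$ gives $\tau^2=1$. Since $r_z$ commutes with $f$, undoing the switching yields $\widehat g_v=Rg_vr_z^c$. ∎

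## E Proofs of the lower bounds

**Proof of Theorem 3.3** Let $\mathcal H$ be the graph on $\mathbb Z/n$ that joins each $j$ to $j\pm1,\dots,j\pm6$, and each even $j$ to $j+7$. It is connected and 13-regular. The automorphisms $j\mapsto j+2$ and $j\mapsto7-j$ make it vertex-transitive. The edge connectivity of a connected vertex-transitive graph equals its degree [17, Lemma 3.3.3], so $\mathcal H$ is 13-edge-connected.

Replace each vertex of $\mathcal H$ by a copy of $K_{13,13}$, attaching its 13 edges to distinct left vertices. In three of the copies, add one edge between two right vertices. This creates three disjoint triangles. Call the result $\mathcal G$.

Deleting at most 12 vertices leaves every copy connected and destroys at most 12 edges of $\mathcal H$. So $\mathcal G$ is 13-connected.

For $0\le j<n$, choose generic poses in copy $j$ with viewing directions within angle $\pi/n$ of $(\cos\frac{\pi j}n,\sin\frac{\pi j}n,0)$. Adjacent axes then make an angle of at most $9\pi/n$. All edges inside a copy are rotations.

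Switching preserves the parity of the number of reflections on a cycle. So each of the three triangles has a rotation edge in every switching. There is also a cycle that visits the copies $0,1,\dots,n-1$ in order and avoids the edges of these triangles. It has exactly one reflection edge, so it has at least one in every switching. Hence $\kappa(\mathcal G)=4$.

In a single $K_{13,13}$, switch the right side, and let $\delta=1$ on the left and $\delta=-1$ on the right. By Eq. 7, the full 7-dimensional family of Eq. 6 preserves its measurements. The $n$ copies thus give a $7n$-dimensional space of infinitesimal motions. The other $13n/2+3$ edges each impose at most one linear condition. The kernel of the differential therefore has dimension at least $n/2-3$. By the constant rank theorem, so does the solution set. ∎

**Proof of Proposition 3.4** The solutions near generic $g$ form a manifold of dimension at least $3N-|E|$. This gives the lower bound.

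For the upper bound, take the complete graph on $1,\dots,6$ and join every other vertex to $1,2,3$. There are $15+3(N-6)=3N-3$ edges.

Let $q$ be a solution. The triangle $123$ consists of reflection edges, so it is coherent with $c_{ab}=1$. By Lemma B.2 and Eq. 4, $q_a=\gamma p_a$ on it, where $\gamma=(\tau A,B)$ and $\tau^2=1$. Lemma B.1, applied to $\gamma^{-1}q_v$, extends this to $v=4,5,6$.

The reality argument of Apx. C.3 puts these six poses in the form of Eq. 6. Eq. 8 on the triangle $456$ gives $\boldsymbol\xi=0$. After removing the global O(3) ambiguity, we have $q_a=p_a$ for $a\le6$. For each other $v$, switch so that its three edges are reflections. Lemma B.1 then gives $q_v=p_v$. ∎

## F Proof of Corollary 5.1

**Connectivity** Cover the sphere by $O(\varepsilon^{-2})$ caps of radius $\varepsilon/8$, and split the sample into 15 groups of nearly equal size. By a union bound, with probability tending to 1 every group meets every cap. Assume that this holds and that $g$ is generic.

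Let $Y$ be a set of vertices that contains a whole group. Every direction is within $\varepsilon/4$ of a viewing direction in $Y$. Given $u,v\in Y$, choose directions $\boldsymbol w_0=\boldsymbol z_u,\dots,\boldsymbol w_{2k}=\boldsymbol z_v$ with steps of at most $\varepsilon/2$.

Approximating each $\boldsymbol w_j$ in $Y$ connects $u$ to $v$ in $\mathcal G^+$. Approximating each $(-1)^j\boldsymbol w_j$ gives a walk of even length from $u$ to $v$ in $\mathcal G^-$. Deleting 13 vertices leaves some group intact, so both graphs are 14-connected.

Taking $u$ and $v$ adjacent shows that every group contains an odd cycle of $\mathcal G^-$. Any cap contains five disjoint triangles of $\mathcal G^+$.

**The graph $\mathcal G^+$** In every switching, each of the five triangles has a rotation edge. By Theorem 3.1 and Lemma B.4, $A$ is unitary. Undoing the switching gives $\widehat g_v=Rg_vr^{\delta_v}$ for some signs. If the signs are not constant, some edge gives $r^2=I$. In either case the in-plane rotation is the same at all vertices.

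**The graph $\mathcal G^-$** Let $W$ be the set switched in Theorem 3.1. We show that $W$ can be taken to be empty. This is clear if $A$ is unitary, so assume it is not.

The rotation edges after switching are those between $W$ and its complement. By Lemma B.4, no five of them are disjoint. By König's theorem, at most four vertices cover them. Connectivity then forces one side to have at most four vertices. Replacing $A$ by $(A^*)^{-1}$ and $r$ by $r^{-1}$ exchanges $W$ with its complement, so we may assume $|W|\le4$.

Some odd cycle avoids $W$, and Eq. 7 on this cycle gives $\tau^2=1$. Each $v\in W$ lies on at least two rotation edges, so Eq. 8 gives $\boldsymbol\xi\parallel\boldsymbol z_v$. Then $\psi_v$ and $J\psi_v$ are eigenvectors of $A^*A$, and $L_A(g_vf)=(L_Ag_v)f$. So switching $v$ was unnecessary.

With $W$ empty, an odd cycle gives $\tau^2=1$, and therefore $\widehat g_v=(L_Ag_v)r_z^c$.

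**The union** A solution has the form $Rg_vr$ by the first case, and any edge of $\mathcal G^-$ forces $r\in\{I,r_z\}$.

In all three cases, the listed poses are solutions by Sec. 2. ∎
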